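# The Attainable Backward Error for Floating Point Solutions of Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Semidefinite programming, backward error, rounding errors, termination criteria, Diophantine approximation

**AMS Subject classification:** primary 90C22, secondary 65G50, 11J83

**Abstract**

Jansson asked whether his residual for semidefinite programming is a backward error for well-posed problems. We show that it is not, and that no better choice of the approximation repairs this if the primal matrix is stored entrywise in floating point format. Let $u$ be the unit roundoff and $s$ the matrix order. Every problem with a primal-dual solution admits a floating point approximation with backward error at most $c_su^{1/3}$, and no larger exponent is valid for all $s$. For almost every such problem with $1\le m<s(s+1)/2$ constraints, the least backward error is $u^{s/(2s-r+1)}$ up to logarithmic factors as $u\to0$, where $r<s$ is the optimal rank. In contrast, Jansson's residual with finite a priori bounds can be made $O(u)$.

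## 1 Introduction

For a linear system, a suitably scaled residual equals the backward error, that is, the size of the smallest data perturbation which makes a given approximation exact [8, Chapter 7]. One would like the same interpretation for the residuals used to terminate semidefinite solvers.

We consider the primal and dual problems with one block,

$$\min\{\langle C,X\rangle:\ \mathcal AX=b,\ X\succeq0\},\qquad \max\{b^Ty:\ C-\mathcal A^*y\succeq0\}.$$

Here $C,A_1,\dots,A_m$ belong to the space $S^s$ of real symmetric $s\times s$ matrices, $(\mathcal AX)_i=\langle A_i,X\rangle$, and $\mathcal A^*y=\sum y_iA_i$. Norms without subscript are Euclidean or Frobenius norms, also for the data $P=(A,b,C)\ne0$. A *solution* is a triple with

$$\mathcal AX=b,\qquad \mathcal A^*y+Z=C,\qquad X,Z\succeq0,\qquad\langle X,Z\rangle=0. \tag{1}$$

These conditions imply $XZ=0$. We call $P$ *solvable* if it has a solution, and *well-posed* if the $A_i$ are linearly independent and both problems are strictly feasible. Well-posed problems are solvable.

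Jansson [9] derived rigorous bounds for the optimal values from an arbitrary approximation $(\widetilde X,\widetilde y)$. Their normalized difference is the residual

$$r^*=\frac{\langle C,\widetilde X\rangle-b^T\widetilde y-k_1\varrho\,\lambda^-_{\min}(\widetilde X)-k_2\overline x\,\lambda^-_{\min}(C-\mathcal A^*\widetilde y)+\overline y^{\,T}|b-\mathcal A\widetilde X|}{\|P\|}. \tag{2}$$

Here $\lambda^-=\min(0,\lambda)$, and $k_1,k_2\le s$ bound the numbers of negative eigenvalues. The weights $\overline x,\overline y,\varrho$ are a priori bounds for nearly optimal $X,y,Z$, and we assume that they are finite. Each term in (2) vanishes at a solution, so rounding a solution with unit roundoff $u$ gives $r^*=O(u)$.

After Theorem 3 of [9], Jansson leaves open whether, for well-posed problems and in some norm, $r^*$ measures the backward error. We define the latter by

$$\eta(\widetilde X,\widetilde y,\widetilde Z)=\inf\Big\{\frac{\|\Delta P\|}{\|P\|}:\ (\widetilde X,\widetilde y,\widetilde Z)\text{ solves }P+\Delta P\Big\},\qquad \eta(\widetilde X,\widetilde y)=\inf_{\widetilde Z}\eta(\widetilde X,\widetilde y,\widetilde Z).$$

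For unprocessed approximations there is a simple obstacle: a positive definite $\widetilde X$ can satisfy (1) only with $Z=0$. One might hope to remove it by truncating small eigenvalues, or by some more careful postprocessing. We therefore study the best that any method can do.

Let $\mathbf F=\{k2^e:k,e\in\mathbf Z,\ |k|<2^p\}$ and $u=2^{-p}$, so that neither overflow nor underflow occurs. Let $\eta_2(P,u)$ be the infimum of the backward error over all pairs $(\widetilde X,\widetilde y)$ with entries in $\mathbf F$. Let $\eta_3(P,u)$ be the infimum over all such triples. Then $\eta_2\le\eta_3\le1$, where the last inequality comes from $\Delta P=-P$. Our main results are the following.

- **Worst case.** All solvable problems of order $s$ satisfy $\eta_2\le\eta_3\le c_su^{1/3}$. For $\eta_3$ the exponent is optimal already for $s=2$. For $\eta_2$ it is the largest exponent valid for all $s$. The examples converge to well-posed problems as $u\to0$.
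- **Fixed problems.** Every solvable problem satisfies $\eta_2=O(u^{1/2})$, with a constant depending on the problem. This exponent is optimal.
- **Generic problems.** If $1\le m<s(s+1)/2$, then almost every solvable problem has a unique solution, its primal rank $r$ satisfies $0<r<s$, and $\eta_2$ equals $u^{s/(2s-r+1)}$ up to logarithmic factors as $u\to0$.

Thus the answer to Jansson's question is negative in every norm. He observes that the solver SDPT3 is not backward stable. In the strict sense above, this is true of every solver which returns the entries of $\widetilde X$ in working precision.

The qualitative mechanism is classical: a computed outer product is not backward stable, because rounding destroys its rank [8, Chapter 3]. Our concern is how close the best floating point matrix of the correct rank can be. Sturm [12], Sremac, Woerdeman and Wolkowicz [11], and Pataki [10] relate forward and backward errors in semidefinite programming, but there the backward error means the constraint violation. Gribonval, Mary and Riccietti [7] use the scaling freedom of rank-one factors to reduce rounding errors. We use the rotational freedom of a rank-$r$ factor in a similar spirit.

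The generic exponent rests on an optimal density theorem for singular symmetric integer matrices. Such matrices were counted by Eskin and Katznelson [4]. Optimal density for other homogeneous varieties was established by Ghosh, Gorodnik and Nevo [6], and second moments were applied to such questions by Athreya and Margulis [2]. We know of no earlier result giving the exponents above for semidefinite programs.

Section 2 presents an example with explicit constants. Section 3 treats the worst case and fixed problems, and Section 4 treats generic problems. The density theorem is proved in Section 5, and Section 6 concludes.

## 2 Example

We use two elementary properties of $\mathbf F$. For every power of two $\omega$,

$$x\in\mathbf F,\ |x|\ge\omega/2\ \Longrightarrow\ x\in\omega u\mathbf Z, \tag{3}$$

$$x\in\omega u\mathbf Z,\ |x|\le\omega\ \Longrightarrow\ x\in\mathbf F. \tag{4}$$

Let $\delta$ be a power of two with $2u\le\delta\le2^{-6}$, and put $t=1+\delta$. The problem

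$$\min\ 2tX_{12}\quad\text{s.t.}\quad X_{11}=1,\quad X_{22}=t,\quad X\in S^2,\quad X\succeq0 \tag{5}$$

has floating point data with $\sqrt6\le\|P\|\le2.5$. Its constraint matrices are orthonormal, and it is far from ill-posedness. The solution is given by $X_{12}=-\sqrt t$ and $y=-(t^{3/2},t^{1/2})$.

Round $X_{12}$ towards zero and $y$ away from zero. Both approximations remain exactly feasible, and their gap is at most $(2+6t)u$. Hence $0\le r^*\le4u$. The backward error behaves quite differently.

**Proposition 1** *For problem (5), $\delta^2\le2u$ implies $\eta_2\ge\delta/40$, and $\delta^3\le u$ implies $\eta_3\ge\delta/40$.*

The largest admissible values of $\delta$ give lower bounds of order $u^{1/2}$ and $u^{1/3}$. Table 1 evaluates them for the IEEE precisions.

Table 1: Attainable residual and unavoidable backward errors for (5)

| $p$ | $r^*\le$ | $\delta$ | $\eta_2\ge$ | $\delta$ | $\eta_3\ge$ |
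|---|---|---|---|---|---|
| 24 | 2.4e-07 | $2^{-12}$ | 6.1e-06 | $2^{-8}$ | 9.7e-05 |
| 53 | 4.5e-16 | $2^{-26}$ | 3.7e-10 | $2^{-18}$ | 9.5e-08 |
| 113 | 3.9e-34 | $2^{-56}$ | 3.4e-19 | $2^{-38}$ | 9.0e-14 |

**Proof.** Let $(X,y,Z)$ solve $P+\Delta P$, where $\varepsilon=\|\Delta P\|\le\delta/16$. Then $|X_{ii}-b_i|\le\varepsilon\sqrt{1+\|X\|^2}$. Together with $\|X\|\le\operatorname{trace}X$, this gives

$$\|X\|\le2.03,\qquad|X_{ii}-b_i|\le0.15\delta .$$

Next, $Z$ differs from $C-\mathcal A^*y$ by at most $\varepsilon\sqrt{1+\|y\|^2}$, whereas $\|C-\mathcal A^*y\|\ge\sqrt{1+\|y\|^2}$. Therefore $Z\ne0$ and $|Z_{12}-t|\le\varepsilon\|Z\|/(1-\varepsilon)$.

Since $XZ=0$, both matrices have rank one. Thus, for some $\lambda>0$,

$$Z=\lambda\begin{pmatrix}X_{22}&-X_{12}\\-X_{12}&X_{11}\end{pmatrix},\qquad\text{and hence}\qquad|t/\lambda+X_{12}|\le0.15\delta .$$

The number $|X_{12}|=\sqrt{X_{11}X_{22}}$ lies in $[1,1+0.65\delta]$. It follows that $X_{12}<0$ and $1<\lambda\le1+1.2\delta$. Moreover, $0.7\delta\le X_{22}-X_{11}\le1.3\delta$, so that

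$$\sigma:=X_{11}+X_{22}+2X_{12}=\frac{(X_{22}-X_{11})^2}{X_{11}+X_{22}+2|X_{12}|}\in(0,\delta^2/2),$$

$$\sigma':=(Z_{11}+Z_{22}-2Z_{12})-\sigma=(\lambda-1)\sigma\in(0,\delta^3).$$

All entries of $X$ and $Z$ have modulus at least $1/2$. If $X$ is a floating point matrix, then $\sigma\in u\mathbf Z$ by (3), which is impossible for $\delta^2\le2u$. If both $X$ and $Z$ are floating point matrices, then $\sigma'\in u\mathbf Z$, which is impossible for $\delta^3\le u$. ■

## 3 Basic Theory

An exactly complementary approximation of a solution always has a small backward error, whatever the conditioning or scaling of the problem. The proof uses a rank-two correction of the kind familiar from two-sided eigenvector residuals.

**Lemma 1** *Let $(X,y,Z)$ solve $P$, and let $\widetilde y$ be $y$ rounded to nearest. Suppose that $\widetilde X,\widetilde Z\succeq0$, $\langle\widetilde X,\widetilde Z\rangle=0$, and*

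$$\|\widetilde X-X\|\le\theta\|X\|,\qquad\|\widetilde Z-Z\|\le\theta\|Z\|,\qquad0\le\theta\le1/2 .$$

*Then $\eta(\widetilde X,\widetilde y,\widetilde Z)\le u+5\theta$.*

**Proof.** Let $\Pi$ be the orthogonal projection of $S^s$ onto $Z^\perp$, and define

$$\mathcal MY=Y+\frac{\langle\widetilde X,Y\rangle}{\|\widetilde X\|^2}\,\Pi(X-\widetilde X)+\frac{\langle\widetilde Z-Z,Y\rangle}{\|Z\|^2}\,Z .$$

A term with zero denominator is omitted; in that case $\widetilde X=X=0$ or $\widetilde Z=Z=0$, respectively. Since $\langle\widetilde Z-Z,\widetilde X\rangle=\langle Z,X-\widetilde X\rangle$, we have

$$\mathcal M\widetilde X=X,\qquad\mathcal M^*Z=\widetilde Z,\qquad\|\mathcal M-I\|_2\le3\theta .$$

Choose a diagonal matrix $R$ with $R\widetilde y=y$ and $\|R-I\|_2\le u$. Then $(\widetilde X,\widetilde y,\widetilde Z)$ solves the problem with data $(R\mathcal A\mathcal M,\ Rb,\ \mathcal M^*C)$. Its relative distance from $P$ is at most $(1+u)(1+3\theta)-1\le u+5\theta$. ■

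The next theorem describes what can be guaranteed uniformly in the data.

**Theorem 1**

*(i) For every $s$ there is a constant $c_s$ such that $\eta_2(P,u)\le\eta_3(P,u)\le c_su^{1/3}$ for all solvable problems of order $s$ and all precisions.*

*(ii) For every $k\ge1$ there are $c>0$ and problems $P^{(p)}$ of order $2k$, converging to a well-posed problem as $p\to\infty$, such that for all large $p$ the data of $P^{(p)}$ lie in $\mathbf F$ and*

$$\eta_2(P^{(p)},u)\ge c\,u^{k/(3k-1)} .$$

The exponent in (ii) tends to $1/3$ as $k\to\infty$. Hence no larger exponent holds for all orders, even if the slack matrix need not be stored.

**Proof.** (i) Let $(X,y,Z)$ be a solution. In a basis matrix of the range of $X$, select a square submatrix of full size with largest absolute determinant. By Cramer's rule, after a permutation this range and its orthogonal complement are spanned by the columns of

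$$U=\begin{pmatrix}I\\B\end{pmatrix},\qquad V=\begin{pmatrix}-B^T\\I\end{pmatrix},\qquad|B_{ij}|\le1 .$$

Thus $X=USU^T$ and $Z=VS'V^T$, where $S$ and $S'$ are principal submatrices of $X$ and $Z$.

If $X$ or $Z$ is zero, we leave it unchanged. Scaling by a power of two preserves both $\mathbf F$ and relative errors. In constructing the approximations we may therefore assume that the nonzero ones among $X,Z$ have norms in $(1/2,1]$.

Let $h$ be the smallest power of two with $h^3\ge2u$. Round $B,S,S'$ to multiples of $h$, and add $shI$ to the last two matrices to keep them positive semidefinite. The resulting matrices $\widetilde X=\widetilde U\widetilde S\widetilde U^T$ and $\widetilde Z=\widetilde V\widetilde S'\widetilde V^T$ satisfy $\widetilde X\widetilde Z=0$, since $\widetilde U^T\widetilde V=0$. They differ from $X,Z$ by $O(h)$, with a constant depending only on $s$.

Their entries lie in $h^3\mathbf Z\subseteq2u\mathbf Z$. For $u$ below a threshold depending only on $s$, they belong to $\mathbf F$ by (4), and Lemma 1 applies. For the remaining precisions, use $\eta_3\le1$.

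(ii) Partition all matrices into four $k\times k$ blocks, and let $S_\delta=\operatorname{Diag}(1,\delta,\dots,\delta)\in S^k$. Consider

$$\min\ \operatorname{trace}X_{22}-2\delta\operatorname{trace}X_{21}\quad\text{s.t.}\quad X_{11}-X_{22}=S_\delta,\quad X\succeq0, \tag{6}$$

written with $k(k+1)/2$ independent integer constraint matrices. The dual slack matrices are characterized by $Z_{21}=-\delta I$ and $Z_{11}+Z_{22}=I$. For $\delta=0$, the matrices $\operatorname{Diag}(S_0+I,I)$ and $I/2$ are strictly feasible for the primal and the dual. So this limit problem is well-posed.

Every problem near the limit problem has feasible matrices $X^0,Z^0$ near these two. Its solutions satisfy $\langle X-X^0,Z-Z^0\rangle=0$, that is,

$$\langle X,Z^0\rangle+\langle X^0,Z\rangle=\langle X^0,Z^0\rangle .$$

Thus $X$ and $Z$ are uniformly bounded, and so is $y$, because the constraint matrices are independent.

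Consequently there is $\gamma>0$ such that, for small $\delta>0$, every solution of every problem within distance $\gamma\delta$ of (6) satisfies

$$X_{11}-X_{22}=S_\delta+\delta E_1,\qquad Z_{21}=-\delta M,\qquad Z_{11}+Z_{22}=I+\delta E_2, \tag{7}$$

where $\|E_1\|_2,\ \|E_2\|_2,\ \|M-I\|_2\le1/2$.

In particular $X_{11}\succ X_{22}\succeq0$, and $Z_{21}$ is nonsingular. Both $X$ and $Z$ have rank at least $k$, and hence exactly $k$. With $B=X_{21}X_{11}^{-1}$, this and $ZX=0$ yield

$$X_{22}=BX_{11}B^T,\qquad Z_{22}B=\delta M,\qquad Z_{11}=\delta M^TB. \tag{8}$$

Hence $B$ is nonsingular and $Z_{22}\succ0$. Since $BX_{11}B^T\prec X_{11}$, the spectral radius of $B$ is less than one. Therefore

$$k>\operatorname{trace}B=\delta\operatorname{trace}(Z_{22}^{-1}M)\ge\tfrac\delta2\operatorname{trace}Z_{22}^{-1}.$$

This shows that $B=\delta Z_{22}^{-1}M=O(1)$. From (7) and (8) we obtain successively

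$$Z_{11}=O(\delta),\qquad Z_{22}=I+O(\delta),\qquad B=O(\delta),\qquad X=e_1e_1^T+O(\delta).$$

Hadamard's inequality gives $\det X_{11}=O(\delta^{k-1})$. So, for a constant $c_1$,

$$0<\det X_{22}=(\det B)^2\det X_{11}\le c_1\delta^{3k-1}.$$

Take for $\delta$ the largest power of two with $c_1\delta^{3k-1}<u^k$. Then the entries of $X$ cannot all lie in $u\mathbf Z$.

It remains to pass from this grid to $\mathbf F$. Let $G$ be the identity matrix with its first column replaced by the vector $e$ of ones. Both $G$ and $G^{-1}$ are integer matrices. Define $P^{(p)}$ by rewriting (6) in the variable $X'=GXG^T$. This changes norms of data and perturbations only by bounded factors. The new data are bounded and lie in $\delta\mathbf Z$, and $\delta/u\to\infty$. Hence they belong to $\mathbf F$ for large $p$.

Every primal solution of a problem within a sufficiently small multiple of $\delta$ from $P^{(p)}$ has the form $X'=ee^T+O(\delta)$. If $X'$ were a floating point matrix, its entries would lie in $u\mathbf Z$ by (3). So would those of $X=G^{-1}X'G^{-T}$, a contradiction. ■

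For a fixed problem one can do better by rounding a factor of $X$. The factor may first be multiplied by any element of the orthogonal group $\mathrm O(r)$.

**Lemma 2** *Let $(X,y,Z)$ solve $P$, where $X=WW^T$ and $W\in\mathbf R^{s\times r}$ has rank $r\ge1$. Fix a power of two $\omega\ge2\|X\|$, and let $T$ be the largest power of two with $T^2\le1/(\omega u)$. There are $c,\varepsilon_0>0$, depending only on $X$, such that*

$$V\in\mathbf Z^{s\times r},\quad K\in\mathrm O(r),\quad\|V/T-WK\|\le\varepsilon\le\varepsilon_0\qquad\Longrightarrow\qquad\eta_2(P,u)\le u+c\varepsilon .$$

**Proof.** Using the pseudoinverse, put $G=I+(V/T-WK)(WK)^+$. Then $G=I+O(\varepsilon)$ and $GWK=V/T$. By (4), $\widetilde X=GXG^T=VV^T/T^2$ is a floating point matrix for small $\varepsilon$. Apply Lemma 1 with $\widetilde Z=G^{-T}ZG^{-1}$. ■

**Theorem 2**

*(i) For every fixed solvable problem, $\eta_2(P,u)=O(u^{1/2})$ as $u\to0$.*

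*(ii) Let $s\ge3$, and let $C\in S^s$ be an integer matrix whose characteristic polynomial is irreducible over $\mathbf Q$. For the problem $\min\{\langle C,X\rangle:\operatorname{trace}X=1,\ X\succeq0\}$ there is $c>0$ such that $\eta_2(P,u)\ge c\,u^{s/(2s-2)}$ for all small $u$.*

Part (ii) shows that the data need not be adapted to the precision. For instance,

$$C=\begin{pmatrix}0&1&0\\1&0&1\\0&1&1\end{pmatrix}$$

has the irreducible characteristic polynomial $x^3-x^2-2x+1$, and so $\eta_2\ge cu^{3/4}$.

**Proof.** (i) If $X=0$, use Lemma 1 with $\theta=0$. Otherwise use Lemma 2 with $K=I$, and obtain $V$ by rounding $TW$.

(ii) Let $\lambda_1<\dots<\lambda_s$ be the eigenvalues of $C$, with orthonormal eigenvectors $v_i$. For $0\ne a\in\mathbf Z^s$, the vectors $a,Ca,\dots,C^{s-1}a$ span a nonzero rational invariant subspace. By irreducibility this is the whole space. Hence

$$1\le|\det(a,Ca,\dots,C^{s-1}a)|=\prod_{i<j}|\lambda_i-\lambda_j|\ \prod_i|v_i^Ta|. \tag{9}$$

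In particular, $v_1$ has no zero entry.

After a small perturbation of size $\varepsilon$, the problem is a definite generalized eigenvalue problem whose smallest eigenvalue is simple. Its primal solution is therefore $X=ww^T$ with $w=v_1+O(\varepsilon)$. Suppose that $X$ is a floating point matrix. By (3), $X/(\omega u)$ is an integer matrix for some fixed power of two $\omega$. Having rank one, it equals $qaa^T$ with a primitive integer vector $a$ and a positive integer $q$.

It follows that $\|a\|^2=O(1/u)$, and that $|v_i^Ta|=O(\varepsilon\|a\|)$ for $i\ge2$. Now (9) shows that $u^{-s/2}\varepsilon^{s-1}$ is bounded away from zero. ■

## 4 Generic Problems

The preceding examples have a special arithmetic structure. We now show that a loss of accuracy occurs almost everywhere, and determine its size. For $1\le r<s$ put

$$\kappa=\frac{s}{2s-r+1},\qquad\text{so that}\qquad\frac12\le\kappa\le\frac s{s+2}<1 .$$

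**Theorem 3** *Let $1\le m<s(s+1)/2$. There is a constant $c=c(s)$ such that every solvable problem $P$ outside a Lebesgue null set has the following properties. Its solution $(X,y,Z)$ is unique, $r=\operatorname{rank}X$ satisfies $0<r<s$, and for all sufficiently large $p$,*

$$p^{-3}u^{\kappa}\le\eta_2(P,u)\le p^{c}u^{\kappa}. \tag{10}$$

Thus a mantissa of $p$ bits yields $\kappa p+O(\log p)$ bits of backward accuracy. For $m=1$, $A_1\succ0$ and $b>0$, a unique solution has rank one, and then $\kappa=1/2$. So the exponent in Theorem 2(i) is optimal for every $s\ge2$.

Since rounding the solution gives $r^*=O(u)$, and since all norms on the data space are equivalent, we obtain the answer to Jansson's question.

**Corollary 4.1** *Let $1\le m<s(s+1)/2$. For almost every well-posed problem, any fixed finite a priori bounds, and any fixed norm on the data,*

$$\frac{\inf|r^*(\widetilde X,\widetilde y)|}{\inf\eta(\widetilde X,\widetilde y)}=O\big(p^3u^{2/(s+2)}\big)\qquad(u\to0),$$

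*where both infima extend over all floating point pairs.*

Theorem 3 follows from a density theorem. Let $S^s_r$ be the manifold of positive semidefinite matrices of rank $r$. Its dimension is $d=r(2s-r+1)/2$, and we equip it with the surface measure.

**Theorem 4** *Let $1\le r<s$.*

*(i) For almost every $X\in S^s_r$ and all sufficiently large integers $\ell$, every $Y\in S^s_r$ with entries in $2^{-\ell}\mathbf Z$ satisfies $\|X-Y\|\ge\ell^{-2}2^{-\kappa\ell}$.*

*(ii) There is $c=c(s)$ such that, for almost every $W\in\mathbf R^{s\times r}$ and all sufficiently large integers $\ell$, some $V\in\mathbf Z^{s\times r}$ and $K\in\mathrm O(r)$ satisfy $\|2^{-\ell}V-WK\|\le\ell^c2^{-2\kappa\ell}$.*

The matrix $4^{-\ell}VV^T$ in (ii) lies on the grid $2^{-2\ell}\mathbf Z$, so the two exponents match. The proof is given in Section 5.

**Proof of Theorem 3.** Generic uniqueness and strict complementarity are known from Alizadeh, Haeberly and Overton [1]. We include an argument because a further null set must be avoided.

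Write $H=H_+-H_-$ for the decomposition of $H\in S^s$ into its positive and negative parts, and define

$$\Phi(A,y,H)=(A,\ \mathcal AH_+,\ \mathcal A^*y+H_-).$$

Through $H=X-Z$, the solutions of $P$ correspond to the points of $\Phi^{-1}(P)$. The map $\Phi$ acts between spaces of equal dimension. It is locally Lipschitz, and smooth where $H$ is nonsingular.

For $0<r<s$, call $X\in S^s_r$ *exceptional* if it has a zero entry, or violates the conclusion of Theorem 4(i), or has a factor $W$ violating the conclusion of Theorem 4(ii). The last property does not depend on the choice of the factor. The map $W\mapsto WW^T$ is a submersion from the matrices of full column rank onto $S^s_r$. Hence the exceptional matrices form a null set in $S^s_r$.

On the nonsingular matrices with $r$ positive eigenvalues, $H\mapsto H_+$ is also a submersion onto $S^s_r$. Indeed, $GH_+G^T-G^{-T}H_-G^{-1}$ has positive part $GH_+G^T$, and congruences act transitively on $S^s_r$. Therefore the triples $(A,y,H)$ for which $H$ is singular or $H_+$ is exceptional form a null set. Its image under $\Phi$ is again null.

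We discard this image. We also discard the critical values of $\Phi$, which form a null set by Sard's theorem, and the null set of problems with $b=0$ or $C\in\operatorname{span}(A_i)$.

Let $P$ be a remaining problem with a solution $(X,y,Z)$. Then $X\ne0$ and $Z\ne0$, so $0<r<s$. By the inverse function theorem, every $P'$ near $P$ has an isolated solution whose primal part satisfies

$$\operatorname{rank}X'=r,\qquad\|X'-X\|=O(\|P'-P\|).$$

The solution set of a semidefinite program is convex, so this solution is the only one.

Since $X$ has no zero entry, (3) shows that every floating point matrix near $X$ has entries in $\omega u\mathbf Z$ for some fixed power of two $\omega$. Theorem 4(i) with $2^{-\ell}=\omega u$ gives the lower bound in (10). The upper bound follows from Theorem 4(ii) and Lemma 2, where $T=2^\ell$ is of order $u^{-1/2}$. In both cases one further power of $p$ absorbs the constants depending on $P$. ■

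## 5 Approximation by Integer Matrices of Given Rank

The lower bound is a counting argument. Precise asymptotics for singular symmetric integer matrices are studied in [4], but a rough estimate suffices here.

**Proof of Theorem 4(i).** We first count the integer matrices $Y\in S^s_r$ with $\operatorname{trace}Y\le N$, where $N\ge2$. Let the columns $v_i$ of $V$ be a basis of the lattice $\operatorname{range}(Y)\cap\mathbf Z^s$. Since $V$ has an integer left inverse, $Y=VSV^T$ with a positive definite integer matrix $S$.

Choose the basis so that $S$ is Minkowski reduced, and write $d_i=S_{ii}$. Then $S\succeq c_r\operatorname{Diag}(d_1,\dots,d_r)$ with $c_r>0$ depending only on $r$ [3, Chapter 12]. Hence $c_r\sum d_i\|v_i\|^2\le N$.

Given the $d_i$, there are $O((N/d_i)^{s/2})$ choices for $v_i$, and at most $3\sqrt{d_id_j}$ choices for $S_{ij}$. Since $s\ge r+1$, the number of matrices $Y$ is

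$$O\Big(N^{sr/2}\Big(\sum_{1\le n\le N/c_r}n^{(r-1-s)/2}\Big)^r\Big)=O\big(N^{sr/2}\log^rN\big).$$

Now fix a compact subset of $S^s_r$. A ball of radius $\varepsilon=\ell^{-2}2^{-\kappa\ell}$ meets it in a set of measure $O(\varepsilon^d)$. Only $O(2^{\ell sr/2}\ell^r)$ such balls with centres in $S^s_r\cap2^{-\ell}\mathbf Z^{s\times s}$ meet it at all. Since $\kappa d=sr/2$, they cover a set of measure $O(\ell^{r-2d})$. This is summable because $d\ge2r$, and the Borel–Cantelli lemma proves the claim. ■

For the upper bound we need two facts on isotropic subspaces. Let $r\ge2$. For vectors $v=(\xi,\zeta)$ in $\mathbf R^r\times\mathbf R^r$ define

$$[v,v']=\xi^T\xi'-\zeta^T\zeta' .$$

For $1\le j\le r$, let $\mathcal I_j$ be the manifold of $j$-dimensional subspaces on which this form vanishes identically, and put

$$\nu=\nu_j=2r-j-1\ge r-1 .$$

The elements of $\mathcal I_j$ are the graphs of isometries from $j$-dimensional subspaces of $\mathbf R^r$ into $\mathbf R^r$. Hence $\mathrm O(r)\times\mathrm O(r)$ acts transitively on $\mathcal I_j$. Let $\mu$ be the invariant probability measure. By an *isotropic lattice* of rank $j$ we mean $\Lambda=L\cap\mathbf Z^{2r}$ for a rational $L\in\mathcal I_j$. Its Euclidean covolume in $L$ is $\det\Lambda\ge1$.

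**Lemma 3**

*(i) Let $g$ be a linear map preserving $[\cdot,\cdot]$, and let $J_g(L)$ be the factor by which $g$ multiplies Euclidean volume in $L$. Then $\int_{\mathcal I_j}J_g^{-\nu}\,d\mu=1$.*

*(ii) There is $c_0=c_0(r)$ such that $\sum(\det\Lambda)^{-\nu}=O(\log^{c_0}N)$ for $N\ge2$, where the sum extends over the isotropic lattices of rank $j$ with $\det\Lambda\le N$.*

Part (i) is a standard change of variables. Part (ii) uses the theorem of Franke, Manin and Tschinkel [5]: on the quotient of a connected semisimple group over $\mathbf Q$ by a parabolic $\mathbf Q$-subgroup, the number of rational points of anticanonical height at most $N$ is $O(N\log^{\rho-1}N)$, where $\rho$ is the Picard rank.

**Proof.** (i) It suffices to show that the diffeomorphism of $\mathcal I_j$ induced by $g$ has Jacobian $J_g^{-\nu}$. After composing $g$ with an element of $\mathrm O(r)\times\mathrm O(r)$, we may assume that $gL=L$. Then $J_g(L)=|\det g|_L|$.

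The tangent space at $L$ consists of the linear maps $\phi:L\to\mathbf R^{2r}/L$ for which $[\phi v,v']$ is skew-symmetric. On it, $g$ acts by $\phi\mapsto g\phi g^{-1}$. Let $L'$ be the orthogonal space of $L$ with respect to $[\cdot,\cdot]$. The tangent space has the invariant subspace $\operatorname{Hom}(L,L'/L)$, and the quotient is the space of skew forms on $L$.

The space $L'/L$ has dimension $2r-2j$, and $g$ preserves a nondegenerate form on it. So the determinant on the subspace has modulus $J_g(L)^{-(2r-2j)}$. On the quotient it has modulus $J_g(L)^{-(j-1)}$. The product is $J_g(L)^{-\nu}$.

(ii) As a variety, $\mathcal I_j$ is a quotient of the split group $\mathrm{SO}(r,r)$ by a parabolic $\mathbf Q$-subgroup if $j<r$, and a union of two such quotients if $j=r$. The description of the tangent spaces shows that the anticanonical bundle is the $\nu$-th power of the Plücker bundle. The Plücker height of a rational subspace $L$ is $\det(L\cap\mathbf Z^{2r})$. By [5], there are $O(N^\nu\log^{\rho-1}N)$ isotropic lattices of rank $j$ with $\det\Lambda\le N$. Summation over dyadic ranges of $\det\Lambda$ gives the assertion. ■

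**Proof of Theorem 4(ii).** For $r=1$ we have $2\kappa=1$, and rounding suffices. Let $r\ge2$, and put

$$\beta=2\kappa-1=\frac{r-1}{2s-r+1}\in(0,1),\qquad\alpha=2rs+c_0+3,\qquad T=2^\ell,\qquad Q=T^\beta\ell^{-\alpha}.$$

Throughout, $\ell$ is large, and implied constants depend only on $r$ and $s$. We seek $K\in\mathrm O(r)$ such that $TWK$ is within about $1/Q$ of an integer matrix.

*Step 1: A smoothed count.* By Poisson summation,

$$f(x):=Q^r\sum_{z\in\mathbf Z^r}e^{-\pi Q^2\|x-z\|^2}=\sum_{\xi\in\mathbf Z^r}e^{-\pi\|\xi\|^2/Q^2}e^{2\pi\mathrm i\,\xi^Tx}.$$

Let the rows $w_i^T$ of $W$ be independent with density $e^{-\pi\|w\|^2}$. This distribution has the same null sets as Lebesgue measure. With the Haar probability measure $dK$ on $\mathrm O(r)$, define

$$\Psi=\int\prod_{i=1}^sf(TK^Tw_i)\,dK .$$

The identity $\mathbf E\,e^{2\pi\mathrm i\,x^Tw}=e^{-\pi\|x\|^2}$ gives

$$\mathbf E\,\Psi\ge1,\qquad\mathbf E\,\Psi^2=\int\Theta(K)^s\,dK, \tag{11}$$

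where

$$\Theta(K)=\sum_{v\in\mathbf Z^{2r}}e^{-\pi q_K(v)}\ge1,\qquad q_K(\xi,\zeta)=\frac{\|\xi\|^2+\|\zeta\|^2}{Q^2}+T^2\|K\xi-\zeta\|^2 .$$

We shall show that $\mathbf E\,\Psi^2\le1+O(\ell^{-2})$.

*Step 2: Short vectors span an isotropic subspace.* Call $v\in\mathbf Z^{2r}$ *short* if $q_K(v)\le\ell^2$. The other vectors contribute at most

$$e^{-\pi\ell^2/2}\sum_ve^{-\pi\|v\|^2/(2Q^2)}=O\big(e^{-\pi\ell^2/2}Q^{2r}\big)\le1/T$$

to $\Theta(K)$. Any two short vectors satisfy

$$|[v,v']|=\big|(K\xi-\zeta)^TK\xi'+\zeta^T(K\xi'-\zeta')\big|\le2\ell^2Q/T<1 .$$

Since $[v,v']$ is an integer, it vanishes. Thus the integer points in the span of the short vectors form an isotropic lattice $\Lambda_K$, possibly $\{0\}$. In the latter case $\Theta(K)\le1+1/T$.

Suppose that $\Lambda_K$ has rank $j\ge1$. It contains $j$ independent short vectors, so Hadamard's inequality gives

$$\det\Lambda_K\le(\ell Q)^j\le T^j. \tag{12}$$

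Write $\det_K$ for covolume with respect to $q_K$. In the norm $\sqrt{q_K}/\ell$, the covering radius of $\Lambda_K$ is at most $j$. By comparing volumes, a ball of radius $R\ge1$ in this norm contains $O(R^j\ell^j/\det_K\Lambda_K)$ points of $\Lambda_K$. Summation over spherical shells gives

$$\Theta(K)\le2\sum_{v\in\Lambda_K}e^{-\pi q_K(v)/\ell^2}=O\big(\ell^j/{\det}_K\Lambda_K\big). \tag{13}$$

*Step 3: The average for one lattice.* Fix an isotropic lattice $\Lambda$ of rank $j$ with span $L$. Put $\tau=TQ$ and $\sigma=\max(s,\nu)$. Let $g$ multiply the vectors $(\xi,\xi)$ by $\tau^{-1/2}$ and the vectors $(\xi,-\xi)$ by $\tau^{1/2}$. Then $g$ preserves $[\cdot,\cdot]$, we have $J_g\ge\tau^{-j/2}$, and

$$\frac TQ\,\|g(K\xi,\zeta)\|^2=\frac{\|K\xi+\zeta\|^2}{2Q^2}+\frac{T^2\|K\xi-\zeta\|^2}2\le q_K(\xi,\zeta).$$

With $L_K=\operatorname{Diag}(K,I)L$, it follows that

$${\det}_K\Lambda\ge(T/Q)^{j/2}J_g(L_K)\det\Lambda .$$

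The map $g$ commutes with all $\operatorname{Diag}(K',K')$, $K'\in\mathrm O(r)$. Hence the average of $J_g(L_K)^{-\nu}$ over $K$ equals the average of $J_g^{-\nu}$ over the orbit of $L$ under $\mathrm O(r)\times\mathrm O(r)$. This average is one by Lemma 3(i). Therefore

$$\int({\det}_K\Lambda)^{-\sigma}dK\le\frac{(Q/T)^{j\sigma/2}\,\tau^{j(\sigma-\nu)/2}}{(\det\Lambda)^{\sigma}}\le\frac{(Q^\sigma\tau^{-\nu/2})^j}{(\det\Lambda)^\nu}.$$

If $\sigma=\nu$, then $Q^\sigma\tau^{-\nu/2}=(Q/T)^{\nu/2}\le\ell^{-\alpha}$, because $\beta<1$. If $\sigma=s$, then $\nu\ge r-1$ and the definition of $\beta$ give

$$Q^\sigma\tau^{-\nu/2}\le Q^s(TQ)^{-(r-1)/2}=(QT^{-\beta})^{(2s-r+1)/2}\le\ell^{-\alpha}.$$

In both cases,

$$\int({\det}_K\Lambda)^{-\sigma}dK\le\ell^{-\alpha}(\det\Lambda)^{-\nu}. \tag{14}$$

*Step 4: Summation.* Split the integral in (11) according to $\Lambda_K$. Where $\Lambda_K$ has rank $j\ge1$, use $\Theta^s\le\Theta^\sigma$ and $j\sigma\le2rs$. Then (12), (13), (14) and Lemma 3(ii) yield

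$$\mathbf E\,\Psi^2\le(1+1/T)^s+O\Big(\ell^{2rs-\alpha}\sum_{j=1}^r\ \sum_{\substack{\operatorname{rank}\Lambda=j\\ \det\Lambda\le T^j}}(\det\Lambda)^{-\nu_j}\Big)=1+O(\ell^{-2}).$$

Since $\mathbf E\,\Psi\ge1$, we obtain $\mathbf E(\Psi-1)^2=O(\ell^{-2})$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost every $W$ satisfies $\Psi\ge1/2$ for all large $\ell$.

For such $W$ and $\ell$, choose $K$ with $\prod_if(TK^Tw_i)\ge1/2$, and let $V$ be an integer matrix nearest to $TWK$. The definition of $f$ gives

$$f(x)=O\big(Q^re^{-\pi Q^2\operatorname{dist}(x,\mathbf Z^r)^2/2}\big).$$

Hence $e^{\pi Q^2\|TWK-V\|^2/2}=O(Q^{rs})$, and so $\|TWK-V\|=O(\sqrt\ell/Q)$. Division by $T$ yields

$$\|WK-V/T\|=O\big(\ell^{\alpha+1/2}\,T^{-2\kappa}\big).\qquad■$$

## 6 Conclusion

Jansson's residual can reach the order of the unit roundoff, but for almost every well-posed problem with $1\le m<s(s+1)/2$ the backward error of a floating point pair cannot. His verified bounds are unaffected. They cannot, however, be supplemented by a backward error statement of the same accuracy.

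The obstruction concerns strict backward errors and entrywise storage. It is absent in linear programming, where rounding preserves complementarity and the proof of Lemma 1 gives $O(u)$. It also disappears if a factor is returned in place of $\widetilde X$. Indeed, write $X=WW^T$ with $W=U\Sigma$, where $U^TU=I$ and $\Sigma$ is diagonal. Rounding the entries of $W$ gives $\widetilde W=GW$ with $\|G-I\|\le\sqrt s\,u$. By Lemma 1 with $\widetilde Z=G^{-T}ZG^{-1}$, the pair $(\widetilde W\widetilde W^T,\widetilde y)$ has backward error $O(u)$, with a constant depending only on $s$.

We have not determined the exact worst-case exponent of $\eta_2$ for each fixed order, nor the generic exponent of $\eta_3$. Theorem 4(ii) is an existence result, and we do not know whether its rotation can be found efficiently.

## References

[1] F. Alizadeh, J.-P.A. Haeberly, and M.L. Overton. Complementarity and nondegeneracy in semidefinite programming. *Math. Programming*, 77:111–128, 1997.

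[2] J.S. Athreya and G.A. Margulis. Values of random polynomials at integer points. *J. Modern Dynamics*, 12:9–16, 2018.

[3] J.W.S. Cassels. *Rational Quadratic Forms.* Academic Press, London, 1978.

[4] A. Eskin and Y.R. Katznelson. Singular symmetric matrices. *Duke Math. J.*, 79:515–547, 1995.

[5] J. Franke, Yu.I. Manin, and Y. Tschinkel. Rational points of bounded height on Fano varieties. *Invent. Math.*, 95:421–435, 1989.

[6] A. Ghosh, A. Gorodnik, and A. Nevo. Optimal density for values of generic polynomial maps. arXiv:1801.01027, 2018.

[7] R. Gribonval, T. Mary, and E. Riccietti. Optimal quantization of rank-one matrices in floating-point arithmetic, with applications to butterfly factorizations. Preprint, 2023.

[8] N.J. Higham. *Accuracy and Stability of Numerical Algorithms.* SIAM, Philadelphia, 2nd edition, 2002.

[9] C. Jansson. Termination and verification for ill-posed semidefinite programming problems. Optimization Online, June 2005.

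[10] G. Pataki. Strict complementarity in semidefinite programming, singularity degree, and the (dis)connection of forward and backward errors. arXiv:2607.12942, 2026.

[11] S. Sremac, H.J. Woerdeman, and H. Wolkowicz. Error bounds and singularity degree in semidefinite programming. arXiv:1908.04357, 2019.

[12] J.F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 10:1228–1248, 2000.
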